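# Adaptive Noisy Optimization of Every Transformed Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of g(‖x − x\*‖) from bounded noisy evaluations, where g is increasing and unknown. Rolet and Teytaud obtained rates for affine g, and only consistency for general g. We show that in dimension D ≥ 2 a single algorithm has error O(1/√n) for every g and every position of the optimum. If the steepest part of g lies on spheres contained in the domain, it also attains the exact asymptotic constant of the best algorithm that knows g. Faster rates are governed by an explicit quantity, built from the cubes of the increments of g, for which we prove upper and lower bounds that match up to logarithmic factors. It follows that adaptation is not always free: not knowing g can raise the runtime to the power 3/2.

## 1 Introduction

An optimizer for noisy functions is adaptive if it works at the right speed on several models without being told which one it faces. Rolet and Teytaud [14], extending [13], proved such a property for an algorithm based on Bernstein races. Its precision after n evaluations is Õ(1/n) on λ‖x − x\*‖ and Õ(1/√n) on λ‖x − x\*‖ + c, where Õ hides logarithmic factors. On the general transformed sphere g(‖x − x\*‖), they prove convergence without a rate, on the grounds that g can make the problem arbitrarily hard.

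Later work treats particular shapes. Coulom et al. [3] analyze races for powers of the distance, and Decock and Teytaud [4] give tight bounds under a locality assumption. Distant evaluations are known to help for smooth functions with a nondegenerate minimum [5,12], and for quadratics, where Shamir [15] obtains the order D²/n. The benefit of symmetry was already noticed by Burkholder [2]. Yu, Banerjee and Ritov [18] use noisy bisection (see also [11]) along rays to find where a function crosses a *prescribed* level, adapting to its steepness there. To our knowledge, no earlier result gives the rate for an arbitrary unknown g.

Our algorithm *searches* for a level at which g is steep, locates D + 1 points of the corresponding sphere, and computes its center. The search resembles that for a biased coin among many [9], and it turns out to be the price of adaptation.

Section 2 sets the framework and defines the complexity of a transformation. Section 3 proves the lower bounds. Section 4 develops the tools that replace races. Section 5 gives the algorithms and the main results, Theorems 2 and 3. Section 6 compares the rates and states their limits.

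## 2 Framework

The domain X ⊂ ℝ^D, with D ≥ 2, is a hyper-rectangle of diameter at most 1, whose shortest side has length 2ρ > 0. The optimum x\* is any point of X. An evaluation at x ∈ X returns an independent draw of a variable Rand(x) with

$$Rand(x)\in[0,1],\qquad \mathbb E\,Rand(x)=g(\|x-x^*\|).$$

The map g : [0,1] → [0,1] is strictly increasing and need not be continuous. Algorithms may be randomized, and only evaluations are counted. Upper bounds hold for all such noises. Lower bounds use Bernoulli noise.

We measure fitness on the variance-stabilizing scale ψ(y) = 2 arcsin √y, and call φ = ψ∘g the *profile*. It takes values in [0,π].

**Stages, shells and cells.** Put ε_k = 2^{−k}ρ/256. Stage k ≥ 1 is the task of improving the precision from 2ε_k to ε_k. Its *shells* are the k intervals [r,2r] with r = 2^{−j}ρ and 2 ≤ j ≤ k+1. They tile [128ε_k, ρ/2].

Let q be the power of two in [128√D, 256√D), and let η_k = ε_k/q. Cut a shell into M = r/η_k *cells* of length η_k. Let a_1,…,a_M be the increments of φ over these cells, and H = Σa_i. Define

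$$T_k(r)=\min_{0<b\le\max a_i}\left\{\frac{D}{b^2}+\frac{H}{\sum_{i:\,a_i\ge b}a_i^3}\right\},\qquad T_k=T_k[g]=\min_r T_k(r).\tag{1}$$

The second term will pay for finding a steep cell, and the first for using it.

**Steeper transformations.** Write g̃ ⪰_k g if g̃ and g agree at the endpoints of the shells of stage k and, on each shell, the increments of g̃ majorize those of g. That is, for every m, the sum of the m largest increments is at least as large for g̃ as for g. Ignoring the positions of the increments is in the spirit of order-oblivious instance optimality [1].

**Lemma 1.** *For each shell,*

$$T_k(r)\le 8DM^2/H^2\le 2^{19}D^2r^2/(H\varepsilon_k)^2.\tag{2}$$

*Moreover, g̃ ⪰_k g implies T_k[g̃] ≤ 8T_k[g].*

**Proof.** Take b = H/(2M). The increments that are at least b sum to at least H/2, so their cubes sum to at least b²H/2. Hence T_k(r) ≤ (D+2)/b², which gives (2).

Next, majorization increases sums of convex functions. So for every b,

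$$\sum_{a_i\ge b}a_i^3\le 8\sum_i(a_i-b/2)_+^3\le 8\sum_i(\tilde a_i-b/2)_+^3\le 8\sum_{\tilde a_i\ge b/2}\tilde a_i^3 .$$

Use b/2 in (1) for g̃. □

Finally, define the largest slope up to radius R by

$$L(R)=\sup_{0<s<s'<R}\frac{\varphi(s')-\varphi(s)}{s'-s}\in(0,\infty],\qquad L(0)=0.$$

## 3 Lower Bounds

We first need a weak form of the known subadditivity of the Hellinger distance for sequential experiments [10]. We write TV for total variation.

**Lemma 2.** *Let P and P′ be the laws of a run of n evaluations under Bernoulli noise with means f and f′. Put Δ(x) = |ψ(f(x)) − ψ(f′(x))| and S = Σ_{t≤n} Δ(x_t)². Then TV(P,P′) ≤ (3/2)(𝔼_P S)^{1/3}.*

**Proof.** We may assume 0 < 𝔼_P S < 1. Put s = (𝔼_P S)^{2/3}. Let Q be the law obtained when answer t is drawn using f′ if Σ_{j≤t} Δ(x_j)² ≤ s, and using f otherwise.

The Hellinger affinity of the two Bernoulli laws at x is cos(Δ(x)/2) ≥ 1 − Δ(x)²/8. By backward induction on t, the affinity A of P and Q is at least 1 − s/8. Thus TV(P,Q) ≤ √(1−A²) ≤ √s/2.

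The laws Q and P′ coincide on {S ≤ s}. So every event E satisfies

$$P'(E)\ge Q(E\cap\{S\le s\})\ge P(E)-\mathbb E_PS/s-\sqrt s/2.\qquad\square$$

**Theorem 1 (Lower bound for every transformation).** *There is a universal c₀ > 0 with the following property. Fix g and k ≥ 1, and let z be the center of X. Suppose that an algorithm using at most n evaluations reaches precision ε_k with probability at least 7/8, for every g̃ ⪰_k g and every x\* with ‖x\* − z‖ ≤ 2ε_k. Then n ≥ c₀T_k[g].*

**Proof.** Drop the index k, take z = 0, and set b = 4√(D/T). We hide the increments of size at least b in a ramp, and then show that the ramp is hard.

*The ramp.* Consider one shell. Call a_i *large* if a_i ≥ b, and let V be the sum of the cubes of the large increments. If V > 0, then (1) gives T ≤ T/16 + H/V. In all cases, therefore,

$$V\le 2H/T,\qquad \sum_{\text{large}}a_i\le V/b^2\le H/16.\tag{3}$$

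Also b ≥ H/M, by (2). We can thus define φ° on the shell as follows: it starts at φ(r), rises with slope b/η until it reaches φ(2r), and then stays constant. Do this on every shell, and extend φ° by constants below 128ε and above ρ/2.

*Hiding the large increments.* Consider a shell that has large increments. By (3), H ≥ 16b, so its ramp contains m = ⌊H/b⌋ ≥ H/(2b) full cells. Assign to each large a_i a block of m_i = ⌈a_i/b⌉ ≤ 2a_i/b consecutive cells. By (3), Σm_i ≤ m/4.

Place these blocks side by side after the first J cells, with J uniform on {0,…,⌊m/2⌋}. In each block, move the whole rise m_i b into the first cell. Doing this on all shells defines a random nondecreasing profile Φ.

On a shell, the sorted increments of Φ are the numbers m_i b ≥ a_i, then copies of b, then at most one remainder, then zeros. Their sum is H, so they majorize (a_i).

The profile Φ is not strictly increasing, but it is a limit of admissible profiles. Indeed, let χ be strictly increasing, equal to φ at the shell endpoints, and have on each shell the increments a_i arranged in the same order as those of Φ. Then (1−t)Φ + tχ is admissible for 0 < t ≤ 1. Letting t → 0, the algorithm succeeds on Φ with probability at least 7/8.

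A given cell belongs to block i with probability at most 2m_i/m ≤ 4m_i b/H. On that block |Φ − φ°| ≤ m_i b, and outside the blocks Φ = φ°. So, for every radius s,

$$\mathbb E\,(\Phi(s)-\varphi^\circ(s))^2\le \frac4H\sum_i(m_ib)^3\le\frac{32V}{H}\le\frac{64}{T}.$$

Fix x\*, and apply Lemma 2 with P the law under φ°. By Jensen's inequality, the mean total variation between the runs under φ° and Φ is at most 6(n/T)^{1/3}. If this exceeds 1/8, we are done. Otherwise the algorithm succeeds on φ° with probability at least 3/4, for each allowed x\*.

*The ramp is hard.* We use Assouad's argument (see [17]). Draw x\* uniformly from {−τ,τ}^D, where τ = 2ε/√D. A successful output has at most D/4 coordinates of the wrong sign. So the expected fraction of wrong signs is at most 7/16.

This fraction is also at least (1−v)/2, where v is the average total variation between the runs at two neighboring vertices. Hence v ≥ 1/8.

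Let Δ_i(x) be the change in φ°(‖x − x\*‖) when coordinate i of x\* is flipped. It is zero if ‖x‖ ≤ 126ε. Otherwise the squared distance changes by 4τ|x_i|, so the distance changes by at most 4τ|x_i|/‖x‖. Since τ/η ≤ 512,

$$\sum_i\Delta_i(x)^2\le16\tau^2b^2/\eta^2\le2^{26}D/T.$$

Lemma 2 and Jensen's inequality give 1/8 ≤ (3/2)(2^{26}n/T)^{1/3}. □

The next bound is a standard application of the van Trees inequality. It is the benchmark for Theorem 3.

**Proposition 1.** *Let U ⊂ X be an open cube. The outputs x̂_n of any algorithms using n evaluations, even knowing g, satisfy*

$$\liminf_{n\to\infty}\ \sup_{x^*\in U}\ n\,\mathbb E\|\hat x_n-x^*\|^2\ge D^2/L(1)^2 .$$

**Proof.** Assume L = L(1) < ∞, and condition on the random seed. Only finitely many points can then be queried. So making φ continuous at 0 and 1 affects only a null set of optima, and the likelihood becomes Lipschitz in x\*.

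Since g′²/(g(1−g)) = φ′² ≤ L², the Fisher information matrix I of the run has trace at most nL² almost everywhere. Take a smooth product prior on U that vanishes on the boundary and has finite Fisher information I₀ per coordinate.

The van Trees inequality [6] bounds the Bayes quadratic risk of coordinate i from below by 1/(𝔼I_{ii} + I₀). By Cauchy–Schwarz, the sum over i is at least D²/(nL² + DI₀). □

## 4 Hoeffding Bounds; Their Application to Level Sets

Let Ȳ be the average of m independent variables in [0,1] with mean μ. Hoeffding [8, Theorem 1] proved that P(Ȳ ≥ y) ≤ exp(−m kl(y,μ)) for y ≥ μ, and symmetrically for y ≤ μ. Here kl is the divergence between Bernoulli laws.

With Δ = |ψ(y) − ψ(μ)|, Jensen's inequality gives kl(y,μ) ≥ −2 log cos(Δ/2) ≥ Δ²/4. Therefore

$$P(|\psi(\bar Y)-\psi(\mu)|>h)\le2e^{-mh^2/4}.\tag{4}$$

Fix δ ∈ (0,1). For 0 < h ≤ 1, the procedure Measure(x,h) evaluates x repeatedly and returns ψ(Ȳ). Its i-th call in the whole run uses ⌈4h^{−2} log(8i²/δ)⌉ evaluations. We say that this call has *weight* h^{−2}. Two facts follow.

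- By (4), with probability at least 1 − δ/2, every call returns a value within h of φ(‖x − x\*‖).
- A run of total weight W uses at most 5W log(8W²/δ) evaluations.

In the analysis we clip each returned value to within h of the truth. The clipped run equals the real one with probability at least 1 − δ/2. Thus, *up to the end of the proof of Theorem 2, all measurements are accurate*.

**Rays.** Given z ∈ X, let u_j = ±e_j point towards the farther of the two faces orthogonal to e_j, for 1 ≤ j ≤ D. Let u_0 = (u_1 + … + u_D)/√D. Then z + tu_j ∈ X for 0 ≤ t ≤ ρ and 0 ≤ j ≤ D.

In the rest of this section, [r,2r] is a shell of stage k, η = η_k, and ‖z − x\*‖ ≤ 2ε_k. In particular,

$$\|z-x^*\|\le r/64,\qquad \eta\le r/10^4,\qquad 4r\le\rho.$$

The function d_j(t) = ‖z + tu_j − x\*‖ is 1-Lipschitz, and its derivative is at least 1/2 for t ≥ r/4.

> **Algorithm 1.** Bisect(j,v,h), which looks for the level v on ray j.
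>
> 1. Set [t,t′] = [0,4r].
> 2. While t′ − t > η, let t″ be the midpoint. If Measure(z + t″u_j, h) ≤ v, set t = t″. Otherwise set t′ = t″.
> 3. Return t.

**Lemma 3.** *Suppose r/4 ≤ s < s′ ≤ 7r/2, φ(s) < v − h and φ(s′) > v + h. Then the output of Bisect(j,v,h) satisfies s − η ≤ d_j(t) ≤ s′.*

**Proof.** The inequalities d_j(t) < s′ and d_j(t′) > s hold initially and are preserved. At the end, t′ − t ≤ η. □

Given t_0,…,t_D, call y ∈ X *compatible* if ‖y − z‖ ≤ r/64 and the D + 1 distances ‖z + t_j u_j − y‖ lie in a common interval of length 9η. The next lemma uses only one orthant around z, so it also covers optima on the boundary.

**Lemma 4.** *If A = min_j t_j ≥ 0.45r, any two compatible points y, y′ satisfy ‖y − y′‖ ≤ ε_k.*

**Proof.** Compatibility gives t_j ≤ A + 9η + r/32 ≤ 1.1A. So all the distances involved are at most 1.2A. For each of y and y′, the squared distances therefore lie in an interval of length 21.6ηA.

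The difference of the two squared distances on ray j is −2t_j⟨u_j, y−y′⟩ plus a term independent of j. Hence there is a real ζ such that

$$|\langle u_j,y-y'\rangle-\zeta/t_j|\le11\eta\qquad(0\le j\le D).$$

Since Σ_{j≥1} u_j = √D u_0,

$$|\zeta|\,\Big|\sum_{j\ge1}\frac1{t_j}-\frac{\sqrt D}{t_0}\Big|\le11\eta(D+\sqrt D)\le19\eta D.$$

The second factor on the left is at least (D/A)(1/1.1 − 1/√2) ≥ D/(5A). So |ζ|/A ≤ 95η. Every coordinate of y − y′ is then at most 106η in absolute value, and 106√D η ≤ ε_k. □

> **Algorithm 2.** Locate(z,r,η,h). Steps 1–3 form a *trial*.
>
> 1. Set v₀ = Measure(z + (3r/2)u_0, h). Draw an integer i with |i| ≤ π/h, with probability proportional to 1/(1+|i|). Set v = v₀ + ih.
> 2. Set t = Bisect(0,v,h).
> 3. Check, in this order, that t ∈ [r/2,3r], that Measure(z + (t−4η)u_0, h) < v − 2h, and that Measure(z + (t+4η)u_0, h) > v + 2h. If a check fails, go to step 1.
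> 4. Set t_j = Bisect(j,v,h) for 0 ≤ j ≤ D. Return a compatible point, or z if there is none.

**Lemma 5.** *Any point returned by Locate is within ε_k of x\*. Given the past, each trial passes its checks with probability at least*

$$p=\frac1{2HZ}\sum_{a_i\ge16h}a_i,\qquad\text{where } Z=1+2\log(1+\pi/h).\tag{5}$$

**Proof.** Suppose that a trial passes. Then s = d_0(t−4η) and s′ = d_0(t+4η) satisfy the assumptions of Lemma 3, and s′ − s ≤ 8η. So every d_j(t_j) lies in [s−η, s′], and x\* is compatible. Moreover t_j ≥ r/2 − 5η − r/32 ≥ 0.45r. Lemma 4 gives the first claim.

Now suppose that some cell [s,s+η] of the shell satisfies

$$\varphi(s)+3h<v<\varphi(s+\eta)-3h.\tag{6}$$

By Lemma 3, |d_0(t) − s| ≤ η. Hence t ∈ [r/2,3r], d_0(t−4η) ≤ s and d_0(t+4η) ≥ s + η. So the trial passes.

For a cell with increment a ≥ 16h, at least a/h − 7 ≥ a/(2h) integers i satisfy (6). Since d_0(3r/2) lies in the shell, each of them has |i|h ≤ H − 2h. Each is thus drawn with probability at least h/(HZ). Different cells give disjoint sets of integers, and summing over cells yields (5). □

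## 5 Upper Bounds for Unknown Transformations

The best shell and the best accuracy h are unknown. Algorithm 3 tries all of them under a doubling budget, a device familiar from Hyperband [7]. Put w = ε_0/√D.

> **Algorithm 3.** Its only inputs are X and δ.
>
> **Stage 0.** For each coordinate i, consider the segment that crosses X through its center in direction e_i. Put on it the coarsest regular grid of spacing at most w/4 that includes the endpoints. For h = 1, 1/2, 1/4, …, measure all grid points and mark those within 2h of the smallest measured value. Stop when the marked points span at most w/2. Take coordinate i of a marked point as coordinate i of z_0.
>
> **Stage k = 1, 2, ….** For B = 1, 2, 4, …, for each shell [r,2r] of stage k, and for each h ∈ {1, 1/2, 1/4, …} with h^{−2} ≤ B, run Locate(z_{k−1}, r, η_k, h). Abort each such call before its weight exceeds B. The first point returned is z_k, and it ends the stage.

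The cost of stage 0 is described by

$$T_0=\frac{D}{\rho\gamma^2},\qquad \gamma=\inf\{\varphi(s')-\varphi(s):\ s,s'\in[0,1],\ s'-s\ge w^2/50\}.$$

We have γ > 0, because each such interval [s,s′] contains a piece of a fixed finite partition of [0,1].

**Theorem 2 (Rates for every transformed sphere).** *Put S_k = T_0 + … + T_k and ℓ_k = k + log(D(2+S_k)/δ). There is a universal constant C such that, for every g and every x\* ∈ X, the following holds with probability at least 1 − δ. For all k ≥ 0, Algorithm 3 produces z_k within*

$$C\,S_k\,\ell_k^7$$

*evaluations, and ‖z_k − x\*‖ ≤ ε_k.*

**Proof.** *Stage 0.* On segment i, the grid point closest to x\* has coordinate i within w/8 of x\*_i, and it is always marked. So each coordinate of z_0 has error at most w, and ‖z_0 − x\*‖ ≤ ε_0.

Consider a grid point whose coordinate i is at least w/4 from x\*_i. Its squared distance to x\* exceeds that of the closest point by at least 3w²/64. Its distance is therefore larger by at least w²/50, and it is unmarked once 4h < γ. There are O(D/ρ) grid points in all, so stage 0 has weight O(T_0).

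*Stage k ≥ 1.* Correctness follows by induction from Lemma 5. For the cost, write ℓ = ℓ_k. Take r and b attaining (1), and let V = Σ_{a_i≥b} a_i³.

Since b^{−2} ≤ T_k, the increments a_i ≥ b fall into O(ℓ) classes [16h,32h), where h is a power of two with b/32 < h < 1. One class contributes Ω(V/ℓ) to V. For its value of h,

$$h^2\sum_{a_i\ge16h}a_i=\Omega(V/\ell),\qquad\text{so that by (5)}\qquad \frac1{ph^2}=O(\ell^2H/V).$$

With these r and h, one of the first N = ⌈p^{−1} log(2^{k+1}/δ)⌉ trials passes, except with probability δ2^{−k−1}. A trial or a bisection makes O(ℓ) measurements. So N trials and step 4 have total weight

$$O\big((N+D)\ell h^{-2}\big)=O(\ell^4H/V+\ell D/b^2)=O(\ell^4T_k).$$

Outside the exceptional event, the stage thus ends with B = O(ℓ⁴T_k). Each value of B gives rise to O(k log(2B)) calls of weight at most B. The stage therefore has weight O(ℓ⁶T_k).

The exceptional events have total probability at most δ/2, and clipping accounts for another δ/2. The weight up to stage k is O(ℓ⁶S_k). Converting weight into evaluations costs one more factor O(ℓ). □

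**Corollary 1 (Optimality of each stage).** *For every g, D and k ≥ 1, the minimax number of evaluations for the problem of Theorem 1 is T_k[g], up to logarithmic factors. One procedure attains it for all g simultaneously.*

**Proof.** Run stage k alone from z, with δ = 1/8. By the preceding proof and Lemma 1, it succeeds within Õ(T_k[g]) evaluations with probability at least 7/8, on every g̃ ⪰_k g. Theorem 1 is the converse. □

**Corollary 2 (Explicit rates).** *With probability at least 1 − δ, the number of evaluations Algorithm 3 needs to reach precision ε ≤ ε_0 is:*

1. *Õ(T_0 + D²ρ²/(H_0ε)²) for every g, where H_0 = φ(ρ/2) − φ(ρ/4);*
2. *Õ(T_0 + D²ε^{−α}) for g(s) = c + λs^p, where α = min(p,2) if c = 0 and α = min(2p,2) if c > 0. Here the constants depend on c, λ and p.*

**Proof.** For the first claim, apply (2) with r = ρ/4 and sum over the stages. For the second, also apply (2) with r = 128ε_k. Since ψ′(y) ≥ 1/√y, we have H ≥ (g(2r) − g(r))/√g(2r). This is of order ε_k^{p/2} if c = 0, and of order ε_k^p if c > 0. □

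The exponents α are optimal. Indeed, if c + λ < 1, then φ is Hölder with exponent α/2. Lemma 2, applied to two optima at distance 3ε, then gives n = Ω(ε^{−α}) even when g is known. So adaptation costs only logarithms on power laws, as it does on the models of [14]. This fails in general.

**Corollary 3 (Price of adaptation).** *Fix D and X, and let ε_k^{2/3} ≤ a ≤ 1. Consider stage k over all g having an increment of size at least a. If g is known, Õ(a^{−2}) evaluations suffice. If g is unknown, Õ(a^{−3}) suffice and Ω(a^{−3}) are necessary.*

**Proof.** If g is known, take v halfway between the values of φ at the two ends of the steep cell. Run step 4 of Locate with h = a/4, and apply Lemmas 3 and 4.

If g is unknown, (1) gives T_k ≤ D/a² + π/a³. For the converse, take φ(s) = s + a·1{s ≥ ρ/3}. All its increments equal η_k, except one equal to a + η_k ≤ 2a. Hence T_k ≥ min(D/η_k², ρ/(32a³)) = Ω(a^{−3}). Every g̃ ⪰_k g has an increment of size at least a, so Theorem 1 applies. □

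We now remove all logarithms from the 1/√n rate and identify its constant. The method is a one-step correction in a smoothed model, as in Stone's adaptive location estimator [16]. Here the sampling radius is also chosen from the data.

Let β = 1/log n, and let ξ have the triangular density on [−β,β]. A *blurred evaluation* at (u,r) is an evaluation at z + (r+ξ)u, with a fresh ξ. We use two *designs*. Each consists of a set of directions, a linear map from vectors (y_u) to ℝ^D, and a factor κ.

- The *symmetric design* has directions ±e_j, the map θ̂_j = (y_{−e_j} − y_{e_j})/2, and κ = 1. It is allowed at radius r if r + β ≤ dist(z,∂X).
- The *corner design* has directions u_0,…,u_D and is always allowed. Its map and factor are

$$\hat\theta=\sum_{j\ge1}(\bar y-y_{u_j})u_j,\qquad \bar y=\frac{\sum_{j\ge1}y_{u_j}-\sqrt D\,y_{u_0}}{D-\sqrt D},\qquad \kappa=\kappa_D=\Big(1+\frac1D\Big)\Big(1+\frac2{(\sqrt D-1)^2}\Big).$$

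Note that κ_D ≤ 19 and κ_D = 1 + O(1/D). Direct substitution shows that both maps have the following two properties.

- **(P1)** If y_u = m − ⟨u,θ⟩ for all u and some real m, then θ̂ = θ.
- **(P2)** The sum of the squared coefficients of the map, multiplied by the number of directions, is at most κD².

> **Algorithm 4.** Its only inputs are X and the budget n. If a step cannot be carried out, return the latest point z_k, or the center of X if there is none.
>
> 1. Run Algorithm 3 with δ = n^{−2} for ⌊n/log n⌋ evaluations. Let z = z_k be its last point.
> 2. For each multiple r of ν = n^{−1/5} in [2β, ρ−β], let Ĝ(r) be the average of ⌈n^{0.7}⌉ blurred evaluations at (u_0,r). For all these r except the last, put σ(r) = (Ĝ(r+ν) − Ĝ(r))/ν and Λ̂(r) = σ(r)/√(Ĝ(r)(1−Ĝ(r)) + β).
> 3. Choose a radius r and an allowed design that maximize Λ̂(r)/√κ.
> 4. Share the remaining budget equally among the directions u of the design. Let y_u be the average of the blurred evaluations at (u,r), divided by σ(r).
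> 5. Return the projection x̂_n of z + θ̂ onto {x ∈ X : ‖x − z‖ ≤ ε_k}.

Because of step 5, Algorithm 4 retains the rates of Theorem 2 up to logarithmic factors.

**Theorem 3 (Efficiency for the transformed sphere).** *For every g and every R ∈ [0,ρ], Algorithm 4 satisfies*

$$\limsup_{n\to\infty}\ \sup_{x^*\in X:\ \mathrm{dist}(x^*,\partial X)\ge R}\ n\,\mathbb E\|\hat x_n-x^*\|^2\le\min\left\{\frac{D^2}{L(R)^2},\ \frac{\kappa_DD^2}{L(\rho)^2}\right\}<\infty .$$

*In particular, if R < ρ and L(R) = L(1), it attains the constant of Proposition 1.*

**Proof.** All estimates below are for large n and are uniform in x\*. Put θ = x\* − z. By Corollary 2, ‖θ‖ ≤ ε_k ≤ n^{−0.45} except with probability n^{−2}. We work on this event.

*Linearization.* Extend g by constants outside [0,1], and let G(s) = 𝔼g(s+ξ). Differentiating the triangular density shows that 0 ≤ G′ ≤ 2/β and that G′ is (4/β²)-Lipschitz. For a unit vector u and t ≥ β,

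$$0\le\|tu-\theta\|-(t-\langle u,\theta\rangle)\le\|\theta\|^2/\beta .$$

Since g is monotone, the mean of a blurred evaluation at (u,r) lies between G(r − ⟨u,θ⟩) and G(r − ⟨u,θ⟩ + ‖θ‖²/β). It therefore equals

$$G(r)-G'(r)\langle u,\theta\rangle+O(n^{-0.9}\beta^{-2}).\tag{7}$$

By (7) and Hoeffding's inequality, |Ĝ − G| ≤ n^{−1/3} on the whole grid, except with probability n^{−2}. We work on this event too. It implies

$$|\sigma(r)-G'(r)|\le2n^{-2/15}+4\nu/\beta^2\le n^{-1/8}.\tag{8}$$

*The selected radius.* Let Λ = G′/√(G(1−G) + β). This function is O(β^{−7/2})-Lipschitz, and Λ̂ = Λ + o(1) uniformly on the grid.

Fix 0 < s < s′ < ρ. Since G(s−β) ≤ g(s) and G(s′+β) ≥ g(s′),

$$\int_{s-\beta}^{s'+\beta}\Lambda\ \ge\ \int_{g(s)}^{g(s')}\frac{dy}{\sqrt{y(1-y)+\beta}}\ \longrightarrow\ \varphi(s')-\varphi(s).$$

So some grid point within ν of [s−β, s′+β] has Λ̂ ≥ (φ(s′) − φ(s))/(s′ − s) − o(1). If s′ < R, the symmetric design is allowed at that point. Consequently, for any fixed K with 0 < K < max{L(R), L(ρ)/√κ_D}, the choice in step 3 eventually satisfies

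$$\hat\Lambda(r)/\sqrt\kappa\ge K,\qquad\text{and hence}\qquad\sigma(r)\ge K\sqrt\beta.\tag{9}$$

*Bias and variance.* Condition on steps 1–3. By (7), (9) and (P1),

$$\mathbb E\hat\theta=\frac{G'(r)}{\sigma(r)}\,\theta+O(n^{-0.9}\beta^{-5/2}).$$

By (8) and (9), the bias is O(n^{−0.575}β^{−1/2}) = o(n^{−1/2}).

A variable in [0,1] with mean μ has variance at most μ(1−μ). For a blurred evaluation at radius r, this is at most Ĝ(r)(1−Ĝ(r)) + β. Step 4 uses (1 − o(1))n independent evaluations. So by (P2) and (9), the total variance of θ̂ is at most

$$(1+o(1))\frac{\kappa D^2}{n\hat\Lambda(r)^2}\le(1+o(1))\frac{D^2}{nK^2}.$$

Step 5 projects onto a convex set containing x\*, which cannot increase the error. The two excluded events contribute at most 2n^{−2} to the risk. It remains to let K increase to its upper limit. □

For example, take the scaled and translated sphere with c > 0 and 2c + λ ≤ 1. Then L(R) = λ/√(c(1−c)) for all R > 0. For optima bounded away from the boundary, the minimax squared error is therefore (1 + o(1)) c(1−c)D²/(λ²n). Algorithm 4 attains it without knowing c or λ, or even that g is affine.

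## 6 Discussion

A transformation of the sphere can make the constants arbitrarily bad, but it cannot make the rate slower than 1/√n. Table 1 summarizes the comparison with races.

**Table 1.** Precision after n evaluations, in fixed dimension D ≥ 2.

| Transformation g(s) | Races [3,13,14] | Algorithm 4 |
|---|---|---|
| λs | Õ(1/n) | Õ(1/n) |
| λs + c | Õ(1/√n) | O(1/√n), with the exact constant above |
| λs^p, p > 2 | Õ(n^{−1/p}) | O(1/√n) |
| λs^p + c, p > 1 | Õ(n^{−1/(2p)}) | O(1/√n) |
| Any increasing g | o(1) | O(1/√n), and faster whenever Theorem 2 allows |

The results have several limits.

- The logarithmic factors of Theorem 2 are not optimized. On the scaled sphere they exceed those stated in [14]. Alternating the two algorithms and intersecting their confidence regions gives the better of the two bounds.
- Corollary 1 is a minimax statement for each stage, over the transformations at least as steep as g. We do not claim that the initial cost T_0 is optimal.
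- The exact constant remains open when the optimum is on the boundary, or when the steepest spheres are cut by the boundary.
- Lemma 4 needs D ≥ 2. On a line, with the optimum near an endpoint, distant evaluations cannot distinguish a shift of x\* from a shift of g.

Finally, distant evaluations are useful here because the level sets are exact spheres. Level sets that are ellipsoids of unknown shape are a natural next case.

## References

1. Afshani, P., Barbay, J., Chan, T.M.: Instance-optimal geometric algorithms. J. ACM 64 (2017)
2. Burkholder, D.L.: On a class of stochastic approximation processes. Ann. Math. Statist. 27 (1956)
3. Coulom, R., Rolet, P., Sokolovska, N., Teytaud, O.: Handling expensive optimization with large noise. In: FOGA (2011)
4. Decock, J., Teytaud, O.: Noisy optimization complexity under locality assumption. In: FOGA (2013)
5. Fabian, V.: Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist. 38 (1967)
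6. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
7. Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., Talwalkar, A.: Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR 18 (2018)
8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
9. Jamieson, K., Haas, D., Recht, B.: The power of adaptivity in identifying statistical alternatives. In: NIPS (2016)
10. Jayram, T.S.: Hellinger strikes back: a note on the multi-party information complexity of AND. In: APPROX-RANDOM (2009)
11. Karp, R.M., Kleinberg, R.: Noisy binary search and its applications. In: SODA (2007)
12. Polyak, B.T., Tsybakov, A.B.: Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. 26 (1990)
13. Rolet, P., Teytaud, O.: Bandit-based estimation of distribution algorithms for noisy optimization: rigorous runtime analysis. In: LION 4, pp. 97–110 (2010)
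14. Rolet, P., Teytaud, O.: Adaptive noisy optimization. In: EvoApplications, LNCS 6024, pp. 592–601 (2010)
15. Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. In: COLT (2013)
16. Stone, C.J.: Adaptive maximum likelihood estimators of a location parameter. Ann. Statist. 3 (1975)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
18. Yu, Y., Banerjee, M., Ritov, Y.: The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591 (version of November 2026)
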